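\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\id}{\bm{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HG}{H_{\mathrm G}}
\newcommand{\hks}{h_{\mathrm{KS}}}
\newcommand{\tref}{t_{\mathrm{ref}}}
\newcommand{\pss}{p_{\mathrm{ss}}^{(V)}}

\begin{document}

\title{Information Loss in the Chemical Master Equation:\\
A Short Proof from a Determinant Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Matsumoto and Sasa argued that, in the macroscopic limit, a stationary chemical master equation loses two-time mutual information at a rate equal to the Kolmogorov-Sinai entropy. In this Letter, we give a short proof in which one determinant inequality replaces their Lyapunov-vector decomposition and the assumptions attached to it. We retain their other premises: the stationary distributions converge to an invariant measure obeying Pesin's identity, and the Gaussian approximation to the entropy is valid, with the integrability needed to define it and the Lyapunov exponents. We also prove that approximation for networks whose stoichiometric vectors span concentration space and whose stationary distributions satisfy an explicit tail condition.
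\end{abstract}

\maketitle

{\it Introduction.---}
A well-stirred reactor fed by reservoirs has two descriptions. Its molecule numbers follow a Markov jump process, while its concentrations approach the solution of a deterministic rate equation as the system size $V$ diverges~\cite{Kurtz1971,EthierKurtz}. When the rate equation is chaotic, the Kolmogorov--Sinai (KS) entropy $\hks$ measures how fast it produces information~\cite{EckmannRuelle}. One would like to read this number from the statistics of the jump process.

Matsumoto and Sasa~\cite{MS} identified $\hks$ with the rate at which the mutual information between the initial and present states decreases. Their argument has two ingredients. First, the conditional distribution is replaced by a Gaussian with covariance $\bS_t/V$. Second, $\frac12\ln\det\bS_t$ is found to grow at the sum of the positive Lyapunov exponents. For the second ingredient, they pull the noise back to the initial time, expand it in covariant Lyapunov vectors, and treat unstable, neutral, and stable directions separately. This relies on four assumptions: the angles between Lyapunov subspaces do not close exponentially, the noise in each direction is bounded above and below, correlations between directions do not affect the growth rate, and the long-time limit commutes with the stationary average.

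The link between weak noise and entropy growth has a longer history. It was studied for open quantum and Hamiltonian systems in Refs.~\cite{ZurekPaz,Pattanayak}. Goldfriend and Kurchan obtained the same determinant growth law for Hamiltonian flows with additive noise, and their main derivation also uses covariant Lyapunov vectors~\cite{GoldfriendKurchan}. The sum of the positive exponents has recently been computed from Riccati equations~\cite{Riccati}. For chemical chaos, the variance of entropy production has been related to the largest exponent~\cite{TamanoSaito}. Convergence of a discrete entropy to its Gaussian value is known for sums of independent, identically distributed lattice variables~\cite{GK}.

In this Letter, we prove the second ingredient without any Lyapunov vectors and without those four assumptions. Only integrability conditions remain. The formula of Ref.~\cite{MS} then follows from its other premises, namely the Gaussian replacement and convergence to an invariant measure obeying Pesin's identity. Independently, we prove the Gaussian replacement, which Ref.~\cite{MS} takes for granted, for networks of full stoichiometric rank under a tail condition on the stationary distribution.

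The idea is to compare $\bS_t$ with $\id+\bM_t\bM_t^{\tp}$, where $\bM_t$ is the tangent map. The determinant of the latter matrix sees only the positive exponents. Keeping just the earliest and the latest noise gives the lower bound. The upper bound holds because a covariance that already exceeds the identity can gain at most a factor $\det(\id+\bM\bM^{\tp})$ in volume squared when it is transported by $\bM$ and receives unit noise. We apply this fact over time steps of long but fixed duration, a device borrowed from Ruelle's proof of his entropy inequality~\cite{Ruelle1978}.

{\it Setup.---}
We take $N$ species and $R$ reaction channels. Channel $r$ has rate constant $k_r>0$, consumes $\alpha_{ir}$ molecules of species $i$, and changes the populations by $\bnu_r\in\mathbb Z^N$. The master equation for the concentration $\bx$ is specified by the generator
\begin{equation}
\mathcal Gf(\bx)=V\sum_r a_r^{(V)}(\bx)\left[f\!\left(\bx+\frac{\bnu_r}{V}\right)-f(\bx)\right],
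\end{equation}
with mass-action rates $a_r^{(V)}(\bx)=k_r\prod_i\prod_{j=0}^{\alpha_{ir}-1}(x_i-j/V)$. We write $\bX_t$ for the process, suppressing its dependence on $V$. Throughout, it is nonexplosive and starts from a stationary distribution $\pss$ of finite Shannon entropy. With $a_r=\lim_{V\to\infty}a_r^{(V)}$, the rate equation and the diffusion matrix are
\begin{equation}
\dot{\bx}=\bF(\bx)\equiv\sum_r\bnu_ra_r(\bx),\quad
\bD(\bx)\equiv\sum_r a_r(\bx)\bnu_r\bnu_r^{\tp}.
\end{equation}

The example of Ref.~\cite{MS}, a modification of the CS14 system~\cite{PlesaSprott}, consists of
\begin{gather}
Y\xrightarrow{0.2}X+Y,\quad 2X\xrightarrow{1}3X,\quad X+Z\xrightarrow{1}2Z,\notag\\
Z\xrightarrow{1}Y,\quad X+Y\xrightarrow{1}X,\notag\\
3X\xrightarrow{0.02}2X,\quad \varnothing\xrightarrow{0.01}Z.
\label{eq:cs14}
\end{gather}

Let $\bphi_t$ be the flow of $\bF$, let $\bM_t(\bx)$ be its Jacobian matrix, and let $\sigma_i(t)$ be the singular values of $\bM_t$. For an invariant probability measure $\mu$, we denote the $\mu$ average by $\langle\cdot\rangle$. The Lyapunov exponents are
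\begin{equation}
\lambda_i=\lim_{t\to\infty}\frac1t\ln\sigma_i(t).
\label{eq:lyapunov}
\end{equation}
If $\langle\|\nabla\bF\|\rangle<\infty$, this limit exists almost everywhere~\cite{Oseledets,Ruelle1979}. It also holds in $L^1(\mu)$, because $|t^{-1}\ln\sigma_i|$ is bounded by the time average of $\|\nabla\bF\|$, and these averages are uniformly integrable. We set
\begin{equation}
\Lambda\equiv\Bigl\langle\sum_i\max\{\lambda_i,0\}\Bigr\rangle .
\end{equation}
Pesin's identity is the statement $\hks=\Lambda$~\cite{Pesin,EckmannRuelle}.

{\it Key Quantity.---}
Following Ref.~\cite{MS}, we consider the information lost between times $\tref$ and $t$, where $0<\tref<t$:
\begin{equation}
\Delta I^{(V)}(t;\tref)\equiv I(\bX_{\tref};\bX_0)-I(\bX_t;\bX_0).
\end{equation}
Since the Shannon entropy $H(\bX_t)$ is constant in a stationary state,
\begin{equation}
\Delta I^{(V)}(t;\tref)=H(\bX_t\mid\bX_0)-H(\bX_{\tref}\mid\bX_0).
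\label{eq:conditional}
\end{equation}
The mutual information of a stationary Markov process is convex in time~\cite{CoverThomas}. Its slope therefore lies between those of two chords:
\begin{equation}
\frac{\Delta I^{(V)}(2t;t)}{t}\le-\frac{d}{dt}I(\bX_t;\bX_0)\le\frac{\Delta I^{(V)}(t;t/2)}{t/2},
\label{eq:chords}
\end{equation}
where $d/dt$ is the right derivative. The End Matter recalls the argument. It thus suffices to study $\Delta I^{(V)}$.

{\it Main Result.---}
In the system-size expansion, the fluctuation $\sqrt V[\bX_t-\bphi_t(\bx)]$ for the initial state $\bx$ is Gaussian with covariance
\begin{equation}
\bS_t(\bx)=\int_0^t\bigl(\bM_{t-u}\bD\bM_{t-u}^{\tp}\bigr)(\bphi_u(\bx))\,du .
\label{eq:sigma}
\end{equation}
Up to a time-independent term, its mean entropy is
\begin{equation}
\HG(t)\equiv\tfrac12\langle\ln\det\bS_t\rangle .
\end{equation}
We use the following three premises.

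(A1) The distributions $\pss$ converge weakly to an invariant probability measure $\mu$ that obeys Pesin's identity.

(A2) The functions $\|\nabla\bF\|$, $\ln\|\bS_t\|$, and $\ln\|\bS_t^{-1}\|$ are $\mu$ integrable for every $t>0$.

(A3) The Gaussian replacement is valid: for $0<\tref<t$,
\begin{equation}
\lim_{V\to\infty}\Delta I^{(V)}(t;\tref)=\HG(t)-\HG(\tref).
\label{eq:gauss}
\end{equation}

Premises (A1) and (A3) are those of Ref.~\cite{MS}. Premise (A2) ensures that $\Lambda$ and $\HG$ are defined. When $\mu$ has compact support, it says only that $\HG(t)$ is finite. Neither ergodicity nor hyperbolicity is required.

Our central step is that, for any invariant $\mu$ satisfying (A2),
\begin{equation}
\lim_{t\to\infty}\frac{\HG(t)}{t}=\Lambda .
\label{eq:growth}
\end{equation}
The derivation, given in the End Matter, uses the composition rule for $\bS_t$ and the inequality
\begin{equation}
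\det(\id+\bM\bP\bM^{\tp})\le\det\bP\,\det(\id+\bM\bM^{\tp}),
\label{eq:det}
\end{equation}
which holds for all square $\bM$ and all symmetric $\bP\ge\id$.

Combining Eqs.~\eqref{eq:gauss} and \eqref{eq:growth} with Pesin's identity, we conclude that, under (A1)--(A3) and for every $\tref>0$,
\begin{equation}
\lim_{t\to\infty}\lim_{V\to\infty}\frac{\Delta I^{(V)}(t;\tref)}{t-\tref}=\hks .
\label{eq:main}
\end{equation}
This is the main result of Ref.~\cite{MS}. Both chords in Eq.~\eqref{eq:chords} also tend to $\hks$ in this order of limits, so that
\begin{equation}
\lim_{t\to\infty}\limsup_{V\to\infty}\left|\frac{d}{dt}I(\bX_t;\bX_0)+\hks\right|=0 .
\label{eq:derivative}
\end{equation}
In Ref.~\cite{MS}, this differential form was conditional on the existence of a limiting derivative.

The argument is now complete on the premises of Ref.~\cite{MS}. We can go further and replace (A2) and (A3) by a condition on the network and its stationary state.

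(B) The vectors $\bnu_r$ span $\mathbb R^N$, the mean $\E|\bX_0|$ grows at most polynomially in $V$, and there is a compact set $K\subset(0,\infty)^N$ whose complement satisfies
\begin{equation}
\pss(K^{\mathrm c})=o(1/\ln V).
\label{eq:tail}
\end{equation}

Under (A1) and (B), the support of $\mu$ is a compact invariant subset of $K$. The matrix $\bD$ is positive definite there, which gives (A2). We derive (A3) in the End Matter. Hence \emph{Eqs.~\eqref{eq:main} and \eqref{eq:derivative} hold under (A1) and (B) alone}, with no approximation. We also check there that the model \eqref{eq:cs14} satisfies (B), and we show that Eq.~\eqref{eq:tail} cannot simply be dropped.

{\it Concluding remarks.---}
We have reduced the information-loss formula to a comparison of two determinants. The comparison is made after averaging over $\mu$, so no limit has to be exchanged with the average. It uses nothing specific to chemistry, and Eq.~\eqref{eq:growth} holds for any smooth flow and diffusion matrix satisfying (A2).

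Premise (A1) remains an assumption, as in Ref.~\cite{MS}, and we have not verified it for the model \eqref{eq:cs14}. Pesin's identity enters only in the last step. Without it, Eqs.~\eqref{eq:main} and \eqref{eq:derivative} hold with $\Lambda$ in place of $\hks$.

\clearpage
\onecolumngrid
\begin{center}
{\large\bfseries End Matter\par}
\end{center}
\twocolumngrid

\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:chords}}}

Let $f(t)=H(\bX_t\mid\bX_0)$ and fix $u>0$. Stationarity and the Markov property give $f(t)=H(\bX_{t+u}\mid\bX_u,\bX_0)$. Therefore
\begin{equation}
f(t+u)-f(t)=I(\bX_{t+u};\bX_u\mid\bX_0).
\end{equation}
The right-hand side is nonnegative, and by the data-processing inequality it is nonincreasing in $t$. Thus $f$ is nondecreasing and concave, which yields Eq.~\eqref{eq:chords}.

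\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:growth}}}

Inequalities between symmetric matrices refer to the positive semidefinite order, in which the determinant is monotone on nonnegative matrices. Equation~\eqref{eq:det} follows from Sylvester's identity and $\bP^{-1}\le\id$:
\begin{align}
\det(\id+\bM\bP\bM^{\tp})&=\det\bP\,\det(\bP^{-1}+\bM^{\tp}\bM)\notag\\
&\le\det\bP\,\det(\id+\bM\bM^{\tp}).
\end{align}
The quantity with which we compare $\HG$ is
\begin{equation}
J(t)\equiv\tfrac12\bigl\langle\ln\det(\id+\bM_t\bM_t^{\tp})\bigr\rangle
=\tfrac12\sum_i\bigl\langle\ln(1+\sigma_i^2)\bigr\rangle .
\end{equation}
Because $\frac12\ln(1+\sigma^2)$ differs from $\max\{\ln\sigma,0\}$ by at most $\frac12\ln2$, Eq.~\eqref{eq:lyapunov} gives $J(t)/t\to\Lambda$.

Splitting the integral in Eq.~\eqref{eq:sigma} at time $s$ gives the composition rule
\begin{equation}
\bS_{s+t}(\bx)=\bM_t(\by)\bS_s(\bx)\bM_t(\by)^{\tp}+\bS_t(\by),
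\label{eq:compose}
\end{equation}
where $\by=\bphi_s(\bx)$. In particular, $\bS_{s+t}(\bx)\ge\bS_t(\by)$, so $\HG$ is nondecreasing by the invariance of $\mu$.

{\it Lower bound.---}
Let $c(\bx)=\min\{1,\|\bS_1(\bx)^{-1}\|^{-1}\}$. For $t\ge1$ and $\bM=\bM_t(\bphi_1(\bx))$, two applications of Eq.~\eqref{eq:compose} give
\begin{align}
\bS_{1+t}(\bx)&\ge\bM\bS_1(\bx)\bM^{\tp}+\bS_1(\bphi_t(\bx))\notag\\
&\ge c(\bx)\,c(\bphi_t(\bx))\,(\id+\bM\bM^{\tp}).
\end{align}
Averaging the log-determinant, we find $\HG(1+t)\ge J(t)+N\langle\ln c\rangle$. The last term is finite by (A2). Hence $\liminf_{t\to\infty}\HG(t)/t\ge\Lambda$.

{\it Upper bound.---}
Fix $T,\varepsilon>0$, and put $\bP_n=\id+\varepsilon\bS_{nT}(\bx)$ and $b=1+\varepsilon\|\bS_T\|$. With $\by=\bphi_{nT}(\bx)$ and $\bM=\bM_T(\by)$, Eq.~\eqref{eq:compose} gives
\begin{equation}
\bP_{n+1}\le b(\by)\,(\id+\bM\bP_n\bM^{\tp}).
\end{equation}
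By Eq.~\eqref{eq:det} and invariance, each step therefore increases $\frac12\langle\ln\det\bP_n\rangle$ by at most $J(T)+\frac N2\langle\ln b\rangle$. Since $\bP_0=\id$ and $\varepsilon\bS_{nT}\le\bP_n$,
\begin{equation}
\HG(nT)\le n\Bigl[J(T)+\frac N2\langle\ln b\rangle\Bigr]-\frac N2\ln\varepsilon .
\end{equation}
Divide by $nT$ and let $n\to\infty$, using the monotonicity of $\HG$ for intermediate times. Then let $\varepsilon\to0$, so that $\langle\ln b\rangle\to0$ by (A2) and dominated convergence. This gives $\limsup_{t\to\infty}\HG(t)/t\le J(T)/T$. Letting $T\to\infty$ proves Eq.~\eqref{eq:growth}.

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:gauss}}}

This section is needed only to deduce (A3) from (A1) and (B). Fix $t>0$ and take $V$ large. The positive constants $c$ and $C$ may depend on $t$, but not on $V$, the initial point, or the parameter $\delta$ below.

{\it Cutoff.---}
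Choose a compact neighborhood $K'$ of $K$ in $(0,\infty)^N$. Choose a smooth function $0\le\chi\le1$ that equals one on $K'$ and has compact support in $(0,\infty)^N$. Replace each rate function $a$ by $\chi a+1-\chi$, and call the resulting process $\bY_u$. The new rates lie in $[c,C]$, the $a_r$ have bounded derivatives, and $|a_r^{(V)}-a_r|\le C/V$. In this section, $\bF$, $\bphi$, and $\bS$ refer to the new rates. This does not alter $\HG$, because the support of $\mu$ is invariant and lies in $K$.

Let $m$ be the index in $\mathbb Z^N$ of the lattice generated by the $\bnu_r$. We first show that, for deterministic initial points $\bY_0=\bx_V\to\bx$,
\begin{equation}
H(\bY_t)-\frac N2\ln V\to\frac12\ln\det[2\pi e\bS_t(\bx)]-\ln m .
\label{eq:eclt}
\end{equation}
While proving this, we use a basis of that lattice as coordinates. We may thus assume that the $\bnu_r$ generate $\mathbb Z^N$ and that $m=1$.

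{\it Fluctuations.---}
We recall Kurtz's argument~\cite{Kurtz1971,EthierKurtz}. Channel $r$ fires $\Pi_r(V\int_0^ua_r^{(V)}(\bY_w)\,dw)$ times up to time $u$, where the $\Pi_r$ are independent unit Poisson processes. The fluctuation $\bxi_u=\sqrt V[\bY_u-\bphi_u(\bx_V)]$ satisfies
\begin{align}
\bxi_u={}&\sqrt V\int_0^u[\bF(\bY_w)-\bF(\bphi_w(\bx_V))]\,dw\notag\\
&+\bm W_u+\mathcal O(V^{-1/2}),
\end{align}
where $\bm W_u$ is $V^{-1/2}$ times the sum of the compensated counts, weighted by $\bnu_r$. Doob's inequality for $\Pi_r$ and Gronwall's inequality give
\begin{equation}
\E\sup_{u\le t}|\bxi_u|^4\le C .
\label{eq:moment}
\end{equation}
By Donsker's theorem, $\bm W$ then converges in law to a Brownian motion with covariance rate $\bD(\bphi_u(\bx))$. Linearizing $\bF$ costs $\mathcal O(V^{-1/2}\sup|\bxi|^2)$, and the solution of the linear equation is continuous in $\bm W$. Hence $\bxi_u$ converges in law to the centered Gaussian with covariance $\bS_u(\bx)$. By Eq.~\eqref{eq:moment}, the covariances also converge.

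{\it Upper bound.---}
Adding an independent uniform vector on the unit cube to $V\bY_t$ turns its Shannon entropy into an equal differential entropy. Since Gaussians maximize the latter at fixed covariance~\cite{CoverThomas},
\begin{equation}
H(\bY_t)\le\frac12\ln\det\Bigl[2\pi e\Bigl(V\,\mathrm{Cov}\,\bxi_t+\frac{\id}{12}\Bigr)\Bigr].
\label{eq:maxent}
\end{equation}
This proves the upper bound in Eq.~\eqref{eq:eclt}.

{\it Lower bound.---}
We freeze the rates on a short final interval, adapting a device of Ref.~\cite{FournierPrintems}. Fix $0<\delta<t$. Let $\bY'$ evolve like $\bY$ until time $t-\delta$ and afterward with the deterministic rates $a'_r=a_r(\bphi_u(\bx_V))$. Let $q$ be the law of $\bY'_t$. The relative entropy of the law of $\bY_t$ with respect to $q$ is at most that of the reaction histories. By the likelihood formula for counting processes~\cite{Bremaud}, the latter equals
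\begin{equation}
V\sum_r\E\int_{t-\delta}^t\Bigl(a\ln\frac{a}{a'_r}-a+a'_r\Bigr)du\le C\delta ,
\end{equation}
where $a=a_r^{(V)}(\bY_u)$. The inequality follows from Eq.~\eqref{eq:moment}, because the integrand is at most $(a-a'_r)^2/a'_r$. Consequently,
\begin{equation}
H(\bY_t)\ge-\E\ln q(\bY_t)-C\delta .
\label{eq:cross}
\end{equation}

The firing counts of $\bY'$ after time $t-\delta$ are Poisson variables with means at least $c\delta V$. They are independent of each other and of the past. Thus $\sqrt V[\bY'_t-\bphi_t(\bx_V)]$ converges in law to a nondegenerate Gaussian, whose density we call $g$. On the cube $\sqrt V[-\pi,\pi]^N$, its characteristic function is bounded in modulus by
\begin{equation}
\exp\Bigl[-c\delta V\sum_r\Bigl(1-\cos\frac{\bm\theta\cdot\bnu_r}{\sqrt V}\Bigr)\Bigr]\le e^{-c'\delta|\bm\theta|^2}
\end{equation}
for some $c'>0$. Indeed, since the $\bnu_r$ generate $\mathbb Z^N$, the sum vanishes on this cube only at the origin, where its Hessian is positive definite. Fourier inversion and dominated convergence now give
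\begin{equation}
V^{N/2}q(\by)=g\bigl(\sqrt V[\by-\bphi_t(\bx_V)]\bigr)+o(1),
\end{equation}
uniformly over lattice points $\by$. For each $\eta>0$ and all large $V$, Eq.~\eqref{eq:cross} therefore implies
\begin{equation}
H(\bY_t)-\frac N2\ln V\ge-\E\ln[g(\bxi_t)+\eta]-C\delta .
\end{equation}
The function $\ln(g+\eta)$ is bounded and continuous. Letting $V\to\infty$ and then $\eta\to0$, the right-hand side tends to $-\E\ln g(\bm\zeta)-C\delta$, where $\bm\zeta$ is the Gaussian limit of $\bxi_t$. By Gibbs' inequality, $-\E\ln g(\bm\zeta)\ge\frac12\ln\det[2\pi e\bS_t(\bx)]$. Letting $\delta\to0$ proves Eq.~\eqref{eq:eclt}.

{\it Stationary average.---}
Equation~\eqref{eq:eclt} holds along every convergent sequence $\bx_V$, and its limit is bounded and continuous in $\bx$. The convergence is therefore uniform on $K$. Initial points outside $K$ have entropy $\mathcal O(\ln V)$ by Eq.~\eqref{eq:maxent}, so they contribute $o(1)$ by Eq.~\eqref{eq:tail}. Taking $\bY_0=\bX_0$ and using (A1), we obtain
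\begin{equation}
H(\bY_t\mid\bX_0)=\frac N2\ln(2\pi eV)-\ln m+\HG(t)+o(1).
\label{eq:average}
\end{equation}

{\it Removal of the cutoff.---}
Drive $\bX$ and $\bY$ by the same Poisson processes, so that they agree until they leave $K'$. Choose $0<\tau\le t$ such that deterministic trajectories from $K$ stay in the interior of $K'$ up to time $\tau$. By Eq.~\eqref{eq:moment}, a path starting in $K$ leaves $K'$ within time $\tau$ with probability at most $CV^{-2}$. Applying this to the stationary process $\bX$ at times $0,\tau,2\tau,\ldots$, we find that $\bX_t\ne\bY_t$ with probability
\begin{equation}
\rho\le\lceil t/\tau\rceil\bigl[\pss(K^{\mathrm c})+CV^{-2}\bigr]=o(1/\ln V).
\end{equation}
The integer vector $\bm Z=V(\bX_t-\bY_t)$ satisfies $\E|\bm Z|\le V^C$ by (B). An integer vector with mean norm $w$ has entropy at most $C\ln(2+w)$, by Gibbs' inequality against a product of two-sided geometric laws. Conditioning on whether $\bm Z=0$, and writing $h_2$ for the binary entropy, we get
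\begin{align}
&|H(\bX_t\mid\bX_0)-H(\bY_t\mid\bX_0)|\le H(\bm Z)\notag\\
&\qquad\le h_2(\rho)+C\rho\ln(2+V^C/\rho)\to0 .
\end{align}
Thus Eq.~\eqref{eq:average} also holds for $\bX_t$. Subtracting its values at $t$ and $\tref$ and using Eq.~\eqref{eq:conditional} gives Eq.~\eqref{eq:gauss}.

\section{Remarks on \NoCaseChange{Eq.~\eqref{eq:tail}}}

The two observations in this section are not used in the proofs above.

{\it The modified CS14 model satisfies (B).---}
Its stoichiometric vectors span $\mathbb R^3$. For $L=\frac52x^2-x+y+2z$, direct calculation gives
\begin{align}
\bF\cdot\nabla L={}&-0.2y-(5x^2-3x+1)z\notag\\
&+(5x-1)(x^2-0.02x^3)+0.02 .
\end{align}
The difference between this and $\mathcal GL$ is $\mathcal O((1+x^3+y+xz)/V)$. Hence $\mathcal GL\le C-L/10$ for large $V$. Take $\ell=20C$ and a smooth convex function $\psi$ that vanishes below $\ell$ and has slope one above $\ell+1$. The Taylor remainder of $\psi(L)$ is confined to a bounded set, so
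\begin{equation}
\mathcal G\psi(L)\le\frac{C'}{V}-\frac{L}{20}\,\mathbb I_{\{L\ge\ell+1\}} .
\end{equation}
For a nonexplosive process, a bound $\mathcal GU\le\beta-f$ with $U,f\ge0$ implies $\E f\le\beta$ in every stationary state~\cite{GlynnZeevi}. It follows that $\E|\bX_0|$ is bounded and that the compact set $K_0=\{L\le\ell+1\}$ has probability $1-\mathcal O(1/V)$.

The chain $\varnothing\to Z\to Y\to X+Y$ makes all concentrations positive at once, so $\bphi_1(K_0)$ is a compact subset of $(0,\infty)^3$. Let $K$ be a compact neighborhood of it in $(0,\infty)^3$. The bound \eqref{eq:moment} needs only bounded Lipschitz rates, and so it applies after a cutoff at large concentrations. It shows that $\bX_1\in K$ with probability $1-\mathcal O(1/V)$. Stationarity then gives Eq.~\eqref{eq:tail}.

{\it Weak convergence alone is insufficient.---}
Take $V$ to be an integer, and consider the following reactions, all with unit rate constants:
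\begin{gather}
U\rightleftharpoons U',\qquad A+U\rightleftharpoons A+U+B,\notag\\
Z\rightleftharpoons2Z,\qquad Z\rightleftharpoons Z+Q,
\end{gather}
where $Q$ runs over $A,B,U,U'$. This reducible process is in detailed balance with independent Poisson populations of mean $V$. Let $\pi_1$ be that distribution restricted to the closed class $n_Z\ge1$. It concentrates at the linearly stable point $(1,\ldots,1)$, where $\hks=\Lambda=0$.

Let $\pi_2$ be its normalized restriction to the closed class $n_Z=0$, $n_A=V^2$, $n_U+n_{U'}=1$. In this class a single molecule switches at unit rate. While it is in state $U$, molecules of $B$ appear at rate $V$ and each decays at unit rate. Otherwise $n_B$ is frozen. Let $\vartheta$ be the time spent in state $U$ up to $t$, which is positive with probability $1-e^{-t}/2$.

Given the switching history and $\bX_0$, the population $n_B(t)$ contains an independent Poisson term of mean $V(1-e^{-\vartheta})$. Given only $\vartheta>0$, it is Poisson with mean $V$. A Poisson variable of large mean $w$ has entropy $\frac12\ln w+\mathcal O(1)$. These facts bound the conditional entropy under $\pi_2$ from below (with Fatou's lemma) and from above, giving
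\begin{equation}
H(\bX_t\mid\bX_0)=\bigl[1-\tfrac12e^{-t}+o(1)\bigr]\tfrac12\ln V .
\end{equation}
Now take $\pss=(1-\varepsilon)\pi_1+\varepsilon\pi_2$ with $\varepsilon=(\ln V)^{-1/2}$. Premises (A1) and (A2) hold, as does every part of (B) except Eq.~\eqref{eq:tail}. The conditional entropy is linear in the initial distribution, and the information loss under $\pi_1$ is nonnegative. Therefore
\begin{equation}
\Delta I^{(V)}(t;\tref)\ge\tfrac14\bigl[e^{-\tref}-e^{-t}+o(1)\bigr]\sqrt{\ln V},
\end{equation}
which diverges, and Eq.~\eqref{eq:main} fails. Some hypothesis beyond (A1) and (A2), such as (A3) or (B), is thus unavoidable.

\end{document}
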